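# On Testing and Learning Low-Degree Quantum Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-qubit channel has *degree at most $d$* if its Kraus operators are linear combinations of Pauli operators of weight at most $d$. Every $d$-junta channel is of this kind, but a low-degree channel may act on all qubits. We study how many queries are needed to test and to learn this class, with error $\varepsilon\le 1/4$ in the normalized Frobenius distance between Choi matrices. The upper bounds below hold for all $n$, and the lower bounds for sufficiently large $n$.

1. Testing takes at most $(d+\log(1/\varepsilon))^{O(d)}\varepsilon^{-6}$ queries and at least $\Omega(2^{d/6})$ queries.
2. Testing with single-qubit operations takes at most $2^{O(d^2)}\varepsilon^{-4d-2}$ queries and at least $\frac12(d+1)!\,(2\varepsilon)^{-2d-2}$ queries.
3. For every fixed $d\ge20$, learning takes $\widetilde\Theta(\varepsilon^{-6})$ queries. Single-qubit operations attain the upper bound, and the lower bound holds for all algorithms.

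Thus, for fixed $d\ge3$ and small $\varepsilon$, single-qubit operations can learn the class with far fewer queries than they need to test it. We also prove that a channel with Fourier weight $\delta$ above degree $d$ is within $2^{O(d)}\delta^{1/(4d+2)}$ of a degree-$d$ channel, and that this exponent cannot be raised above $1/(4d)$. All bounds count queries; we do not claim efficient running times.

## 1 Introduction

Tomography of a general quantum process is exponentially expensive, so it matters which structural assumptions can be checked and exploited cheaply. Bao and Yao [BY23] treated $k$-junta channels, which act on a fixed but unknown set of $k$ qubits. They tested this property with $O(k/\varepsilon^2)$ queries using only single-qubit operations, and learned such channels with $O(4^k/\varepsilon^2)$ queries.

Noise is seldom confined to a fixed set of qubits. Quantum error correction assumes only that each error touches at most $d$ qubits, at locations that may be random or in superposition. In the Fourier analysis of [BY23], this says that the channel has degree at most $d$. We call such channels *degree-$d$ channels* and ask how much of the junta theory survives for them.

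An algorithm has oracle access to an $n$-qubit channel $\Phi$, with no access to its environment or to an inverse. A *tester* must accept degree-$d$ channels and reject channels at distance at least $\varepsilon$ from all of them. A *learner* is promised a degree-$d$ channel and must describe it to within distance $\varepsilon$. Both must succeed with probability $9/10$. We use the distance $D$ of [BY23], recalled in Section 2. Throughout, $d\ge1$ and $0<\varepsilon\le1/4$.

Our first result shows that testing is possible with a power of $1/\varepsilon$ that does not grow with $d$. Unlike junta testing, however, it has an exponential cost.

**Theorem 1 (Testing Degree-$d$ Channels).** *There is a tester making $(d+\log(1/\varepsilon))^{O(d)}\varepsilon^{-6}$ queries. If $n\ge C^d$ for a suitable absolute constant $C$, every tester makes $\Omega(2^{d/6})$ queries, even if $\varepsilon=1/4$ and $\Phi$ is promised to be unitary.*

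A *single-qubit algorithm* feeds a product state to each query and measures the output qubits one at a time. It keeps no quantum memory, but every choice may depend on all earlier outcomes. Such algorithms test juntas optimally [BGY26]. For low degree the restriction is costly.

**Theorem 2 (Testing with Single-Qubit Operations).** *There is a non-adaptive single-qubit tester with one-sided error making $2^{O(d^2)}\varepsilon^{-4d-2}$ queries. If $n$ is sufficiently large in terms of $d$ and $\varepsilon$, every single-qubit tester makes at least $\frac12(d+1)!\,(2\varepsilon)^{-2d-2}$ queries.*

For learning, we determine the optimal rate at every fixed degree $d\ge20$ up to logarithmic factors. Here single-qubit operations suffice.

**Theorem 3 (Learning Degree-$d$ Channels).** *There is a non-adaptive single-qubit learner that makes $(d+\log(1/\varepsilon))^{O(d)}\varepsilon^{-6}$ queries and outputs a degree-$d$ channel. If $d\ge20$ and $n\ge1/\varepsilon$, every learner makes $\Omega(\varepsilon^{-6})$ queries, even with adaptivity, ancillas and quantum memory.*

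**Contributions.**

1. We show that testing degree $d$ at constant error takes $2^{\widetilde\Theta(d)}$ queries for large $n$. We also show that, at fixed $d$ and large $n$, entangling operations reduce the cost from $\varepsilon^{-\Theta(d)}$ to $\widetilde O(\varepsilon^{-6})$.
2. We find the exact exponent, $6$, for learning at fixed $d\ge20$.
3. We prove a stability theorem with a nearly optimal exponent (Theorem 7) and a metric entropy bound (Theorem 8) for low-degree channels.

**Organization.** Sections 1.1 and 1.2 discuss earlier work and the proofs. Section 2 fixes notation, and Section 3 states the structural results. Sections 4 and 5 treat testing and learning, and Section 6 lists what remains open. The longer proofs are in the appendices.

### 1.1 Related Work

Fourier analysis of operators was introduced in [MO10] and applied to junta unitaries in [CNY23]. Following [BY23], Bao, Gao and Yao [BGY26] proved that testing junta channels takes $\Theta(k/(\varepsilon^2\log k))$ queries for large $k$, $n\ge2k$ and $2^{-k/16}\le\varepsilon\le1/16$.

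The closest earlier work is by Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos [ADEP24]. They learn low-degree channels through a Bohnenblust–Hille inequality, with the bound shown in Table 1. Their degree is twice ours. We know of no published bounds for testing this class.

| Class | Testing | Single-qubit testing | Learning |
|---|---|---|---|
| $k$-junta | $\Theta(k/(\varepsilon^2\log k))$ [BGY26] | the same [BGY26] | $O(4^k/\varepsilon^2)$ [BY23] |
| Degree $d$, earlier | — | — | $\exp(\widetilde O(d^2+d\log\frac1\varepsilon))$ [ADEP24] |
| Degree $d$, our upper bounds | $(d+\log\frac1\varepsilon)^{O(d)}\varepsilon^{-6}$ | $2^{O(d^2)}\varepsilon^{-4d-2}$ | $(d+\log\frac1\varepsilon)^{O(d)}\varepsilon^{-6}$ |
| Degree $d$, our lower bounds | $\Omega(2^{d/6})$ | $\frac12(d+1)!(2\varepsilon)^{-2d-2}$ | $\Omega(\varepsilon^{-6})$ for $d\ge20$ |

*Table 1. Query bounds. The lower bounds require sufficiently large $n$.*

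Our stability theorem is a channel analogue of the Kindler–Safra theorem [KS02]. Its first step is related to the junta theorem of [DFKO07] and the $L^1$ influence bounds of [FHKL16]. Metric entropy was used for classical low-degree learning in [EIS22].

### 1.2 Techniques

#### 1.2.1 Testing

Following Volberg and Zhang [VZ23], we evaluate a channel on product states to obtain a classical polynomial. Approximate trace preservation bounds its derivatives, so most of its Frobenius mass involves few qubits. On those qubits we restore trace preservation exactly, without raising the degree.

Both lower bounds use two decompositions of weak dephasing noise. It is a mixture of Pauli errors, almost all of low weight. It is also a mixture of small rotations of all the qubits, each far from low degree. Single-qubit algorithms cannot detect the coherence of one such rotation. Against general algorithms, we let a scrambled address register select a term of the mixture. This builds on the phase-masked oracles of [BGY26, TW25] and the recording idea of [Zha19].

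#### 1.2.2 Learning

The polynomial of a low-degree channel is bounded, and the bound has a sum-of-squares proof. We show that such polynomials correlate poorly with random signs on any grid. For this we use pseudo-calibration [BHK+16], as in lower bounds for tensor PCA [HKP+17, PR20], with a hypothesis on overlap moments as in [KWB19]. We prove the required positivity statement directly.

A conditioning argument in the spirit of [RT12] converts the grid bounds into a covering bound. It is a product-space counterpart of the entropy estimates in [MV03]. We then select a hypothesis using an estimator that combines classical shadows [HKP20] with the signed weights of [FO21].

## 2 Preliminary

Logarithms are in base $2$, except that information is measured in nats. The letter $C$ denotes absolute constants that may change between occurrences. For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|$ the operator norm. For functions on a probability space, $\|\cdot\|_p$ is the $L^p$ norm.

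For $x\in\mathbb Z_4^n$, let $\sigma_x$ be the corresponding Pauli operator and $|x|$ its weight. Write $Z_i$ for $\sigma_3$ on qubit $i$. As in [BY23], a superoperator has an expansion
$$\Phi(\rho)=\sum_{x,y}\widehat\Phi(x,y)\,\sigma_x\rho\sigma_y .$$
It is a channel exactly when $\widehat\Phi\succeq0$ and $\sum_{x,y}\widehat\Phi(x,y)\sigma_y\sigma_x=I$. In that case $\widehat\Phi$ is its Choi state in the Bell basis, and has trace $1$. Define
$$D(\Phi,\Psi)=\tfrac1{\sqrt2}\|\widehat\Phi-\widehat\Psi\|_2,\qquad \mathrm{Inf}_i[\Phi]=\sum_{x_i\ne0}\widehat\Phi(x,x),\qquad \mathrm{Wt}_{>d}[\Phi]=\sum_{|x|>d}\widehat\Phi(x,x).$$

Let $\mathcal C_d$ be the convex set of channels with $\mathrm{Wt}_{>d}=0$. For a matrix $X$ indexed by $\mathbb Z_4^n$, let $X_S$ keep the entries $(x,y)$ with both strings supported in $S\subseteq[n]$, and be zero elsewhere.

**Fact 4.**

1. *(Hypercontractivity [O14, Chapter 9; MO10].) Let $g$ be a real multilinear polynomial of degree at most $k$ in independent symmetric variables satisfying $\mathbb Eu^4\le9(\mathbb Eu^2)^2$. Then $\|g\|_4\le3^{k/2}\|g\|_2$, and hence $\|g\|_2\le3^k\|g\|_1$. The same holds for Hermitian operators of Pauli degree at most $k$, in the Schatten norms $\|\cdot\|_{(p)}$ of the normalized trace.*
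2. *(Bernstein.) A real polynomial $h$ of degree at most $k$ satisfies $|h'(0)|\le k\max_{[-1,1]}|h|$.*
3. *([LT91, Chapters 3 and 4].) Let $\chi$ be a uniform sign vector and $Y$ a standard Gaussian vector. For a bounded set $A$, the Rademacher average $\mathbb E\sup_{a\in A}\langle\chi,a\rangle$ is at most $C\,\mathbb E\sup_{a\in A}\langle Y,a\rangle$. It does not increase when a $1$-Lipschitz function is applied to every coordinate. The mean of a seminorm of $Y$ is at most $C$ times its median.*

## 3 Fourier Analysis of Low-Degree Channels

### 3.1 Weight and Distance

The first step is to concentrate the Fourier matrix on few qubits.

**Proposition 5.** *Let $\Phi$ be a channel and $\delta=\mathrm{Wt}_{>d}[\Phi]$. Let $X$ keep the entries of $\widehat\Phi$ with $|x|,|y|\le d$.*

1. *If $m$ is a positive integer with $m^d\sqrt\delta\le1$, some set $S$ of at most $m$ qubits satisfies $\|X-X_S\|_2\le C^d/\sqrt m$.*
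2. *If $\delta=0$ and $\mathrm{Inf}_i[\Phi]\le\tau$ for all $i\notin S$, then $\|\widehat\Phi-\widehat\Phi_S\|_2^2\le C^d\sqrt\tau$.*

**Corollary 6.** *Let $U=\sum_x\widehat U(x)\sigma_x$ be unitary, with channel $\Phi_U$. Suppose that $\sum_{\mathrm{supp}(x)\subseteq S}|\widehat U(x)|^2\le w\le1$ whenever $|S|\le m$. Then*
$$D(\Phi_U,\mathcal C_d)\ge\sqrt{(1-w^2)/2}-C^d/\sqrt m .$$

*Proof.* Given $\Psi\in\mathcal C_d$, take $S$ from Proposition 5(1). The orthogonal projection $X\mapsto X-X_S$ leaves $\widehat\Psi$ with norm at most $C^d/\sqrt m$. It leaves the rank-one matrix $\widehat\Phi_U$ with norm at least $\sqrt{1-w^2}$. ∎

**Theorem 7 (Weight and Distance from Degree-$d$ Channels).** *Every channel satisfies*
$$D(\Phi,\mathcal C_d)\le C^d\,\mathrm{Wt}_{>d}[\Phi]^{1/(4d+2)}.$$
*For each $d$ and all small $\theta>0$, there is a unitary channel on sufficiently many qubits with $\mathrm{Wt}_{>d}=O_d(\theta^{4d})$ and distance $\Omega_d(\theta)$ from $\mathcal C_d$.*

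Proposition 5 and Theorem 7 are proved in Appendix A.

### 3.2 Metric Entropy

**Theorem 8 (Entropy of Degree-$d$ Channels).** *Let $m\ge1$ and $|S|\le m$. The set $\{\widehat\Phi_S:\Phi\in\mathcal C_d\}$ contains an $\varepsilon$-net $\mathcal N$ in Frobenius norm with*
$$\log|\mathcal N|\le(d+\log(m/\varepsilon))^{O(d)}\,\varepsilon^{-4}.$$

The proof is in Appendix D.

## 4 Testing Degree-$d$ Quantum Channels

### 4.1 Testing with Single-Qubit Operations

We use a variant of the Influence-Sample procedure of [BY23] in which all bases are chosen independently.

> **Algorithm 1: Flip-Sample$(\Phi)$**
> 1. Prepare each qubit $i$ in a uniformly random Pauli eigenstate $|a_i\rangle$, and query $\Phi$.
> 2. Measure each qubit in a uniformly random Pauli basis, obtaining $|b_i\rangle$.
> 3. Return $o=(a_i,b_i)_{i\le n}$. Say that qubit $i$ *flips* if $\langle a_i|b_i\rangle=0$.

**Lemma 9 (Properties of Algorithm 1).**

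1. *The set of flips is distributed as follows: draw $x$ with probability $\widehat\Phi(x,x)$, and keep each element of its support independently with probability $2/9$.*
2. *Let $B$ be Hermitian, supported on $|x|,|y|\le d$, with $\|B\|_2=1$. There is a real function $f_B$ such that $\mathbb Ef_B(o)=\operatorname{Tr}(B\widehat\Phi)$ and $\mathbb Ef_B(o)^2\le C^d$ for all $\Phi\in\mathcal C_d$.*

The proof is in Appendix B.

> **Algorithm 2: Single-Qubit-Degree-Tester$(\Phi,d,\varepsilon)$**
> 1. Run Flip-Sample $2^{O(d^2)}\varepsilon^{-4d-2}$ times.
> 2. Reject if some run has more than $d$ flips, and accept otherwise.

*Proof of the upper bound in Theorem 2.* A degree-$d$ channel is never rejected. If $D(\Phi,\mathcal C_d)\ge\varepsilon$, then by Theorem 7 and Lemma 9(1), each run rejects with probability at least $(2/9)^{d+1}(\varepsilon/C^d)^{4d+2}$. ∎

### 4.2 Testing with General Operations

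> **Algorithm 3: Degree-Tester$(\Phi,d,\varepsilon)$**
> 1. Run Algorithm 4 below to obtain $\Psi\in\mathcal C_d$. Reject at once if any sample has more than $d$ flips.
> 2. Estimate $D(\Phi,\Psi)^2$ to within $\varepsilon^2/4$. Accept exactly when the estimate is at most $\varepsilon^2/2$.

*Proof of the upper bound in Theorem 1.* We have $2D(\Phi,\Psi)^2=\operatorname{Tr}\widehat\Phi^2-2\operatorname{Tr}\widehat\Phi\widehat\Psi+\operatorname{Tr}\widehat\Psi^2$. So $O(\varepsilon^{-4})$ swap tests on Choi states implement step 2 with probability $0.99$.

If $\Phi\in\mathcal C_d$, Section 5 gives $D(\Phi,\Psi)\le\varepsilon/2$ with probability $0.98$. If $\Phi$ is far from $\mathcal C_d$, then $D(\Phi,\Psi)\ge\varepsilon$ always. The early rejection keeps the learner's query bound valid for every $\Phi$. ∎

The lower bounds in Theorems 1 and 2 are proved in Appendix C.

## 5 Learning Degree-$d$ Quantum Channels

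Set $\eta=\varepsilon/10$ and $\tau=\eta^4/C^{2d}$, with $C$ as in Proposition 5(2).

> **Algorithm 4: Degree-Learner$(\Phi,d,\varepsilon)$**
> 1. Run Flip-Sample $t=O(\tau^{-1}\log(d/\tau))$ times. Let $S$ be the set of qubits that flip.
> 2. Take an $\eta$-net $\mathcal N$ from Theorem 8. Let $\mathcal B$ consist of the matrices $(X-X')/\|X-X'\|_2$ for distinct $X,X'\in\mathcal N$.
> 3. From one fresh batch of samples, compute a median-of-means estimate $\mu_B$ of $\mathbb Ef_B$ for every $B\in\mathcal B$.
> 4. Choose $X\in\mathcal N$ minimizing the score $\max_B|\operatorname{Tr}(BX)-\mu_B|$. Return the $\Psi\in\mathcal C_d$ minimizing $\|\widehat\Psi-X\|_2$.

*Proof of the upper bound in Theorem 3.* The influences sum to at most $d$, so at most $d/\tau$ of them exceed $\tau$. With probability $0.99$, all the corresponding qubits belong to $S$. Proposition 5(2) then gives $\|\widehat\Phi-\widehat\Phi_S\|_2\le\eta$.

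Always $|S|\le dt$, so $\log|\mathcal N|\le H$ for some $H=(d+\log(1/\varepsilon))^{O(d)}\varepsilon^{-4}$ fixed in advance. By Lemma 9(2), $O(C^dH/\eta^2)$ samples make every $\mu_B$ accurate to within $\eta$, with probability $0.99$.

Let $X_0\in\mathcal N$ be within $\eta$ of $\widehat\Phi_S$. Its score is at most $2\eta$, and hence so is the score of $X$. The direction $X-X_0$ shows that $\|X-X_0\|_2\le4\eta$. Thus $\|X-\widehat\Phi\|_2\le6\eta$. Projection onto a convex set containing $\widehat\Phi$ does not increase this distance, so $D(\Phi,\Psi)\le\varepsilon/2$. ∎

The matching lower bound is proved in Appendix E.

## 6 Conclusion

Low-degree channels, like juntas, can be tested and learned with a number of queries independent of $n$. They differ from juntas in two ways: testing has an exponential cost in $d$, and single-qubit operations are far from optimal for it.

Several gaps remain. We do not know the optimal power of $1/\varepsilon$ for general testers, or for learners when $d<20$. For single-qubit testers we only locate it between $2d+2$ and $4d+2$. We also do not know whether $d^{O(d)}$ can be improved to $2^{O(d)}$, or whether the learning rate can be attained in polynomial time.

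## Appendix A. Proofs of Proposition 5 and Theorem 7

### A.1 The Polynomial of a Channel

For $s\in[-1,1]^{3n}$, put $s^x=\prod_{i:x_i\ne0}s_{i,x_i}$. For any matrix $X$ supported on $|x|,|y|\le d$, define
$$p_X(s,t)=\sum_{x,y}3^{-(|x|+|y|)/2}X(x,y)\,s^xt^y .$$
This is multilinear of degree at most $2d$. Distinct pairs $(x,y)$ give distinct monomials, so on the uniform cube
$$3^{-d}\|X\|_2\le\|p_X\|_2\le\|X\|_2.\tag{1}$$

Now let $\Phi,\delta,X$ be as in Proposition 5. Write $\widehat\Phi(x,y)=\langle e_y,e_x\rangle$ for vectors $e_x$. Then $V=\sum_x\sigma_x\otimes e_x$ is an isometry. Let $V_0$ be its part with $|x|\le d$, and put $R=V_0^*V_0-I$.

Since $\|V-V_0\|_{(2)}=\sqrt\delta$, Cauchy–Schwarz gives $\|R\|_{(1)}\le2\sqrt\delta$. The operator $R$ has degree at most $2d$, so Fact 4(1) gives
$$\|R\|_{(2)}\le2\cdot9^d\sqrt\delta.\tag{2}$$

Let $\omega_s$ be the product state with Bloch vectors $s_i/\sqrt3$, and let $v(s)=\sum_{|x|\le d}\operatorname{Tr}(\omega_s\sigma_x)e_x$. Then $p_X(s,t)=\langle v(t),v(s)\rangle$. Apply $|\operatorname{Tr}\omega K|^2\le\operatorname{Tr}\omega K^*K$ to each Kraus operator of $V_0$. This gives $\|v(s)\|^2\le1+\operatorname{Tr}\omega_sR$. Therefore, on all of $[-1,1]^{6n}$,
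$$|p_X|\le1+r,\qquad r(s,t)=\tfrac12\operatorname{Tr}\big((\omega_s+\omega_t)R\big).\tag{3}$$
Here $r$ is multilinear of degree at most $2d$, and $\|r\|_2\le\|R\|_{(2)}$.

**Lemma 10.** *Let $c_a=\|\partial_ap_X\|_2$ for each of the $6n$ variables $a$. If $m\ge1$, $w\in[0,1]^{6n}$ and $\sum_aw_a^2\le m$, then*
$$\sum_aw_ac_a\le C^d(1+m^d\sqrt\delta).$$

*Proof.* It suffices to treat $p=\operatorname{Re}p_X$ and $p=\operatorname{Im}p_X$ separately. Let $u$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set $b_a=w_a\operatorname{sgn}\partial_ap(u)$ if $u_a=0$, and $b_a=0$ otherwise.

Let $r_u$ be the polynomial obtained from $r$ by fixing the variables with $u_a\ne0$ to their values in $u$. For $|\lambda|\le1$, Cauchy–Schwarz on its coefficients gives
$$|r(u+\lambda b)|\le\|r_u\|_2\Big(\sum_{j\le2d}\frac{m^j}{j!}\Big)^{1/2}\le2m^d\|r_u\|_2.$$
Apply Bernstein's inequality to $\lambda\mapsto p(u+\lambda b)$ and use (3):
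$$\sum_{a:u_a=0}w_a|\partial_ap(u)|\le2d\,(1+2m^d\|r_u\|_2).$$

Now take expectations. On the right, $\mathbb E\|r_u\|_2^2=\|r\|_2^2$. On the left, $\partial_ap(u)$ is independent of $u_a$ and has second moment at least $4^{-d}\|\partial_ap\|_2^2$. Fact 4(1) therefore gives $\mathbb E|\partial_ap(u)|\ge18^{-d}\|\partial_ap\|_2$. ∎

### A.2 Proof of Proposition 5

By (1), $\|X-X_S\|_2^2\le9^d\sum_ac_a^2$, where $a$ runs over the variables of the qubits outside $S$.

**Part 1.** We may assume $m<n$. Order the $c_a$ decreasingly. Since $m^d\sqrt\delta\le1$, the bound of Lemma 10 is at most $K=2C^d$. Taking $w$ to be the indicator of the first $m$ variables gives $c_m\le K/m$.

Let $h^2=\sum_{a>m}c_a^2$, and suppose $h>0$. Take $w_a=\lambda c_a$ for $a>m$ and $w_a=0$ otherwise, where $\lambda=\min\{m/K,\sqrt m/h\}$. The lemma gives $\lambda h^2\le K$. For either value of $\lambda$, this implies $h\le K/\sqrt m$. Let $S$ consist of the qubits of the first $m$ variables.

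**Part 2.** When $\delta=0$, Lemma 10 gives $\sum_ac_a\le C^d$. If $a$ belongs to qubit $i$, then $c_a^2\le\mathrm{Inf}_i[\Phi]$, because $|\widehat\Phi(x,y)|^2\le\widehat\Phi(x,x)\widehat\Phi(y,y)$. The sum of $c_a^2$ outside $S$ is therefore at most $C^d\sqrt\tau$. ∎

### A.3 Proof of Theorem 7

**Upper bound.** Assume $\delta>0$, and put $m=\lfloor\delta^{-1/(2d+1)}\rfloor$. Take $S$ from Proposition 5(1). Positivity of $\widehat\Phi$ gives $\|\widehat\Phi-X\|_2\le\sqrt{2\delta}$.

Let $X'$ keep the entries of $X$ for which $x$ and $y$ agree outside $S$. This is a block-diagonal part of $X$, so $X'\succeq0$. Also $\|X-X'\|_2\le\|X-X_S\|_2$, and
$$\sum_{x,y}X'(x,y)\sigma_y\sigma_x=I+\sum_{\mathrm{supp}(z)\subseteq S}\widehat R(z)\sigma_z .$$
The last sum has at most $(4m)^{2d}$ nonzero terms. By (2), the sum $\gamma$ of their absolute coefficients is at most $C^dm^d\sqrt\delta$.

For each such $z$, write $\sigma_z=\sigma_x\sigma_y$ with disjoint supports and $|x|,|y|\le d$. Define
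$$K_z=\sqrt{|\widehat R(z)|/2}\,\big(\sigma_x-\operatorname{sgn}(\widehat R(z))\,\sigma_y\big).$$
Then $K_z^*K_z=|\widehat R(z)|I-\widehat R(z)\sigma_z$.

Let $X''$ be the Fourier matrix of $\rho\mapsto\sum_zK_z\rho K_z^*$. It is positive semidefinite with trace at most $2\gamma$. The matrix $(X'+X'')/(1+\gamma)$ defines a degree-$d$ channel and lies within $3\gamma$ of $X'$. The total error is at most
$$\sqrt{2\delta}+C^d/\sqrt m+3\gamma\le C^d\delta^{1/(4d+2)}.$$

**The example.** Let $P(t)=\prod_\zeta(1-t/\zeta)$, over the $d$ roots of $1+t^{2d}$ in the upper half-plane. Then $|P(t)|^2=1+t^{2d}$ for real $t$. The function $g=P/|P|$ is Lipschitz, and $g'(0)=-\sum_\zeta1/\zeta\ne0$.

Put $H=\theta\sum_iZ_i/\sqrt n$ and $U=g(H)$. The operator $P(H)$ has degree at most $d$, so
$$\mathrm{Wt}_{>d}[\Phi_U]\le\|U-P(H)\|_{(2)}^2\le\|H^{2d}\|_{(2)}^2=O_d(\theta^{4d}).$$
Fix $m$ and let $n\to\infty$. By the central limit theorem, the Pauli weight of $U$ inside any $m$ qubits tends to $|\mathbb Eg(\theta G)|^2$, where $G$ is a standard Gaussian. This equals $1-\Omega_d(\theta^2)$. Corollary 6 with large $m$ completes the proof. ∎

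## Appendix B. Proof of Lemma 9

For a one-qubit outcome $o=(a,b)$, put $g_x(o)=\langle b|\sigma_x|a\rangle/\sqrt{18}$. Direct summation over the six eigenstates gives
$$\sum_og_x\overline{g_y}=\delta_{xy},\qquad\sum_{o\text{ a flip}}g_x\overline{g_y}=\tfrac29\,\delta_{xy}\mathbf 1[x\ne0].\tag{4}$$
An $n$-qubit outcome has probability $\sum_{x,y}\widehat\Phi(x,y)\prod_ig_{x_i}(o_i)\overline{g_{y_i}(o_i)}$. Part 1 follows.

The sixteen functions $g_x\overline{g_y}$ are linearly independent, because the eigenprojectors span all $2\times2$ matrices. Choose dual functions $e_{xy}$ with
$$\sum_oe_{xy}\,g_{x'}\overline{g_{y'}}=\delta_{xx'}\delta_{yy'}.$$
By (4), we may take $e_{00}=1-\frac92\mathbf 1[\text{flip}]$. This choice satisfies $e_{00}g_0=g_0$.

Let $f=\sum_{x,y}\overline{B(x,y)}\prod_ie_{x_iy_i}(o_i)$ and $f_B=\operatorname{Re}f$. Duality gives the required mean. For the second moment, by spectral decomposition it suffices to replace $\widehat\Phi$ by $\xi\xi^*$, where $\xi$ is a unit vector supported on weights at most $d$. We must then bound the Euclidean norm of
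$$w=\sum_{x,y,z}\overline{B(x,y)}\,\xi(z)\bigotimes_i(e_{x_iy_i}g_{z_i}).$$

Group the terms by $A=\mathrm{supp}(x)\cup\mathrm{supp}(y)$ and $A'=\mathrm{supp}(z)$. Let $b_A$ and $\xi_{A'}$ be the norms of the corresponding parts of $B$ and $\xi$. Outside $A\cup A'$, each tensor factor equals $g_0$, so the group has norm at most $C^db_A\xi_{A'}$. On $A\triangle A'$, duality shows that each factor is orthogonal to $g_0$.

Let $w_U$ be the component of $w$ that is orthogonal to $g_0$ exactly on the sites in $U$. It receives contributions only when $A\triangle A'\subseteq U\subseteq A\cup A'$. In that case $A\setminus U=A'\setminus U$, and the sets $A_1=A\cap U$ and $A_2=A'\cap U$ cover $U$.

Since $|U|\le3d$, there are at most $27^d$ such pairs $(A_1,A_2)$. Two applications of Cauchy–Schwarz give
$$\|w_U\|^2\le C^d\sum_{A_1\cup A_2=U}\Big(\sum_{A\supseteq A_1}b_A^2\Big)\Big(\sum_{A'\supseteq A_2}\xi_{A'}^2\Big).$$
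Summing over $U$ yields $\|w\|^2\le C^d\cdot4^d\cdot2^d$. ∎

## Appendix C. Lower Bounds on Testing

Consider $n'$ qubits, a parameter $0<\theta\le1/2$, and $\vartheta=\theta/\sqrt{n'}$. We use two random unitaries:

- $R_s=\exp(i\vartheta\sum_js_jZ_j)$, for uniform signs $s$;
- $Z_E=\prod_{j\in E}Z_j$, where $E$ contains each $j$ independently with probability $\sin^2\vartheta$.

Both average to the same dephasing channel $\Delta$. Equivalently, $\mathbb E\,R_s\otimes\overline{R_s}=\mathbb E\,Z_E\otimes\overline{Z_E}$. Moreover,
$$\Pr[|E|\ge j]\le\theta^{2j}/j!.\tag{5}$$

The normalized partial trace of $R_s$ over $j$ qubits is $\cos^j\vartheta$ times a unitary. Its Pauli weight inside any $m\le n'/100$ qubits is therefore at most $e^{-0.99\theta^2}$. Corollary 6 gives
$$D(\Phi_{R_s},\mathcal C_d)\ge0.8\,\theta-C^d/\sqrt m>\theta/2,\tag{6}$$
provided $n'\ge C^d/\theta^2$ for a large enough $C$.

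### C.1 The Lower Bound in Theorem 1

Assume $d\ge2$. Set $\theta=1/2$, $k=\lfloor d/2\rfloor$ and $K=2^k$. On $k$ address qubits and $n'=n-k$ data qubits, define
$$U=\frac1{\sqrt K}\sum_{a,y\in\{0,1\}^k}(-1)^{a\cdot y}\alpha_a\gamma_y\,|a\rangle\langle y|\otimes U_a .$$
Here all $\alpha_a,\gamma_y$ are independent uniform complex phases. The operator $U$ is unitary.

In the YES ensemble, the $U_a$ are independent copies of $Z_E$. By (5) and a union bound, $U$ has degree at most $d$ with probability at least $15/16$.

In the NO ensemble, the $U_a$ are independent copies of $R_s$. The partial-trace calculation behind (6) applies equally to $U$, so every NO instance has distance more than $1/4$ from $\mathcal C_d$. A tester's average acceptance probabilities on the two ensembles must therefore differ by at least $0.7$.

Purify a $Q$-query tester and fix the $U_a$. Its state after $t$ queries is a vector-valued polynomial, homogeneous of degree $t$ in each of $\alpha$ and $\gamma$. We use the $L^2$ norm over the phases, in which distinct monomials are orthogonal.

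Let $\phi_t$ be the part of this state that is multilinear in $\alpha$. It is obtained from $\phi_{t-1}$ by applying the next gate and query, then discarding the terms with a repeated $\alpha_a$. Just before the query, write the vector as
$$\sum_{A,\mu,y}\alpha^A\gamma^\mu|y\rangle\otimes\phi_{A,\mu,y},\qquad|A|=t-1.$$
The discarded part is
$$\frac1{\sqrt K}\sum_A\sum_{a\in A}\alpha^A\alpha_a|a\rangle\otimes U_a\sum_{\mu,y}(-1)^{a\cdot y}\gamma^\mu\gamma_y\,\phi_{A,\mu,y}.$$

Terms with different $(A,a)$ are orthogonal. Each monomial in $\gamma$ arises from at most $t$ pairs $(\mu,y)$. By Cauchy–Schwarz, the discarded part has squared norm at most $t(t-1)/K$. Hence $\|\phi_Q\|^2\ge1-Q^3/K$.

Let $\Pi$ be the accepting projector. The acceptance probability, averaged over the phases, lies between $\|\Pi\phi_Q\|^2$ and $\|\Pi\phi_Q\|^2+Q^3/K$.

The coefficient of $\alpha^A$ in $\phi_Q$ is linear in each $U_a$ with $a\in A$ and does not involve the others. Thus $\mathbb E\|\Pi\phi_Q\|^2$ depends only on $\mathbb E\,U_a\otimes\overline{U_a}$, which is the same in both ensembles. It follows that $Q^3\ge0.7K$. ∎

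### C.2 The Lower Bound in Theorem 2

Take $n'=n$ and $\theta=2\varepsilon$. By (6), every $\Phi_{R_s}$ must be rejected.

Let $\Delta'\in\mathcal C_d$ be the mixture of the $Z_E$ conditioned on $|E|\le d$. By (5), the transcripts of $Q$ queries to $\Delta$ and to $\Delta'$ have total variation distance at most $Q\theta^{2d+2}/(d+1)!$.

We next compare $\Delta$ with $\Phi_{R_s}$, where $s$ is drawn once. For these product channels, a single-qubit algorithm is an adaptive sequence of $nQ$ one-qubit experiments. An experiment on qubit $j$ has outcome law $P(o)(1+s_jc(o))$, where $P$ is its law under $\Delta$.

The two possible output states have overlap at least $\cos2\vartheta$. Monotonicity of fidelity and Jensen's inequality give
$$\sum_oP(o)\sqrt{1-c(o)^2}\ge\cos2\vartheta,\qquad\text{hence}\qquad\sum_oP(o)c(o)^2\le4\vartheta^2 .$$

The posterior of $s$ remains a product distribution. Since relative entropy is at most $\chi^2$-divergence, each experiment on qubit $j$ reveals at most $4\vartheta^2$ nats about $s_j$. The other experiments reveal nothing about it. By Pinsker's inequality, its posterior mean $b_j$ always satisfies $\mathbb Eb_j^2\le8Q\vartheta^2$.

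Given the past, the next outcome has law $P(1+b_jc)$. Its relative entropy from $P$ is at most $4\vartheta^2b_j^2$. By the chain rule, the two transcripts have relative entropy at most
$$nQ\cdot32Q\vartheta^4=32Q^2\theta^4/n.$$

Suppose $Q<\frac12(d+1)!\,\theta^{-2d-2}$ and $n$ is large. Then the transcripts for $\Delta'$ and for a random $\Phi_{R_s}$ have total variation distance below $4/5$, contradicting correctness. ∎

## Appendix D. Proof of Theorem 8

Fix $k,m\ge1$. Let $\mathcal P$ be the set of real functions $p$ on $\{\pm1\}^m$ such that $1+p$ and $1-p$ are both sums of squares of polynomials of degree at most $k$. It is convex, symmetric, and invariant under sign changes of the variables. We prove the following, and deduce Theorem 8 in Section D.5.

**Theorem 11.** *Let $L=2k+\log(m/\varepsilon)$. Then $\mathcal P$ can be covered by $\exp(L^{O(k)}\varepsilon^{-4})$ balls of radius $\varepsilon$ in $L^2$.*

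### D.1 A Positivity Lemma

Let $Y$ be a standard Gaussian vector in $\mathbb R^\beta$. Define polynomials $h_t$ by
$$e^{z\langle\phi,Y\rangle-z^2\|\phi\|^2/2}=\sum_{t\ge0}z^th_t(\phi,Y).$$
They satisfy $\mathbb E_Yh_t(\phi,Y)h_t(\phi',Y)=\langle\phi,\phi'\rangle^t/t!$.

**Lemma 12.** *There is an absolute constant $c>0$ with the following property. Let $(v,\phi)\in\mathbb R^N\times\mathbb R^\beta$ be finitely supported, with $\|v\|\le1$. Put $\kappa=\langle\phi,\phi'\rangle$ for an independent copy $\phi'$. Let $T\ge\log N$ be a positive integer, and assume*
$$\|\kappa\|_{4T}\le\frac{c}{T^2\log(8\beta)}.$$
*Then, with probability at least $1-2^{-T}$ over $Y$,*
$$M_z:=\sum_{t=0}^Tz^t\,\mathbb E_{v,\phi}\big[vv^\top h_t(\phi,Y)\big]\succeq-2^{-T}I\qquad\text{for all }z\in[-1,1].$$

*Proof.* Set
$$\ell=\lceil T\log(8\beta)\rceil,\qquad\Lambda=2T\ell,\qquad\rho=\frac1{100\sqrt\Lambda},\qquad\theta=\frac1{128}.$$
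For small $c$, the hypothesis gives $\|\kappa\|_{4T}\le(\rho\theta)^2$.

Let $u_j=v\otimes(\phi/\rho)^{\otimes j}$ and $u=\bigoplus_{j=0}^Tu_j$. This vector lies in a space $\mathcal E$ of dimension at most $(4\beta)^T$. Define
$$G(z)=\sum_{t=0}^Tz^tG_t=I+2^T\sum_{t=0}^Tz^t\,\mathbb E_{v,\phi}\big[uu^\top h_t(\phi,Y)\big].$$
Then $G_0=I+\Sigma$, where $\Sigma=2^T\mathbb Euu^\top\succeq0$. The matrix $I+2^TM_z$ is a principal block of $G(z)$. By continuity of eigenvalues, it suffices to show that $G(z)$ is invertible throughout $[-1,1]$.

**Step 1: an approximate factorization.** Let $\mathcal F$ be the space of complex polynomials in $Y$ of degree at most $\Lambda$, with the Gaussian inner product. On $\mathcal F$, let $a_j=\partial/\partial Y_j$ and $a(\phi)=\sum_j\phi_ja_j$. In the Hermite basis, $\sum_ja_j^*a_j$ multiplies by the degree. Thus the $s$-fold gradient $\nabla^s$ has norm at most $\Lambda^{s/2}$.

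Shifting the Gaussian measure gives
$$\mathbb E\big[\bar fg\,e^{z\langle\phi,Y\rangle-z^2\|\phi\|^2/2}\big]=\langle e^{za(\phi)}f,\,e^{za(\phi)}g\rangle\qquad(z\in\mathbb R).$$
Consequently, multiplication by $G(z)$, compressed to $\mathcal E\otimes\mathcal F$, equals
$$\widetilde G(z)=I+2^T\sum_{i,j\le T}\ \sum_{r+s\le T}\frac{z^{r+s}}{r!\,s!}E_{ijrs},\qquad E_{ijrs}=\mathbb E\big[u_iu_j^\top\otimes a(\phi)^{*r}a(\phi)^s\big].$$

The operator $E_{ijrs}$ is the matrix $\mathbb E[(u_i\otimes\phi^{\otimes r})(u_j\otimes\phi^{\otimes s})^\top]$ placed between $(\nabla^r)^*$ and $\nabla^s$. Write $w=i+j+r+s$. That matrix has squared Frobenius norm $\rho^{-2(i+j)}\mathbb E[\langle v,v'\rangle^2\kappa^w]$. Since $\sqrt\Lambda\le1/\rho$, we obtain
$$\|E_{ijrs}\|\le\theta^w\qquad(w\le4T).\tag{7}$$

Let $S_j$ act on $\mathcal E$ by appending the $j$-th basis vector as a tensor factor, and let it annihilate the last summand. Put $K=\rho\sum_jS_j\otimes a_j$. The $S_j$ are contractions with orthogonal ranges, so $\|K\|\le\rho\sqrt\Lambda=1/100$. By construction,
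$$(u^\top\otimes I)K^s=\sum_{j\le T-s}u_j^\top\otimes a(\phi)^s.$$
Therefore
$$e^{zK^*}(\Sigma\otimes I)e^{zK}=2^T\sum_{i+r\le T,\ j+s\le T}\frac{z^{r+s}}{r!\,s!}E_{ijrs}.$$

Both sums over $(i,j,r,s)$ contain every term with $w\le T$. They differ in at most $(T+1)^4\le16^T$ terms. For complex $|z|\le4$, (7) gives
$$\widetilde G(z)=I+e^{zK^*}(\Sigma\otimes I)e^{zK}+E(z),\qquad\|E(z)\|\le32^T(4\theta)^{T+1}=\tfrac1{32}.$$

**Step 2: the inverse.** It follows that $e^{-zK^*}\widetilde G(z)e^{-zK}$ is within $1/4$ of $I+\Sigma\otimes I\succeq I$. Hence $\|\widetilde G(z)^{-1}\|\le2$ for $|z|\le4$. By Cauchy's estimate, the Taylor coefficients $\widetilde R_t$ of this inverse satisfy $\|\widetilde R_t\|\le2\cdot4^{-t}$.

Let $R_t(Y)$ be the Taylor coefficients of $G(z)^{-1}$ at $0$. They are symmetric, and
$$R_0=G_0^{-1},\qquad R_t=-G_0^{-1}\sum_{s=1}^{\min(t,T)}G_sR_{t-s}.$$
So $R_t$ is a matrix polynomial in $Y$ of degree at most $t$. The $\widetilde R_t$ satisfy the compressed version of this recursion. By induction, $\widetilde R_tf=R_tf$ whenever $\deg f\le\Lambda-t$.

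For $t\le2T$, apply this identity $\ell$ times to each constant basis vector of $\mathcal E$. This gives
$$\mathbb E_Y\operatorname{Tr}R_t^{2\ell}\le(4\beta)^T(2\cdot4^{-t})^{2\ell}.$$
By Markov's inequality, $\|R_t\|\le4^{1-t}$ for all $T<t\le2T$, except with probability at most $T16^{-T}\le2^{-T}/2$.

**Step 3: invertibility for typical $Y$.** For $1\le s\le T$,
$$\mathbb E_Y\|G_s\|_2^2=\frac{4^T}{s!}\,\mathbb E\big[\langle u,u'\rangle^2\kappa^s\big]\le2\cdot4^T\theta^{2s}.$$
Thus $\sum_{s\ge1}\|G_s\|\le4^T/32$, except with probability at most $2^{-T}/2$.

Suppose both good events hold. Every term $G_sR_t$ that survives in $G(z)\sum_{t\le2T}z^tR_t-I$ has $s\ge1$ and $t>T$. For $|z|\le1$, the norm of this difference is therefore at most
$$\frac{4^T}{32}\sum_{t>T}4^{1-t}<1.$$
Hence $G(z)$ is invertible. ∎

### D.2 Rademacher Averages on Grids

Fix $1\le q\le2k$. To each $p\in\mathcal P$ that is homogeneous of degree $q$, associate the form
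$$P(x^1,\dots,x^q)=\frac1{\sqrt{q!}}\sum_{a_1,\dots,a_q\text{ distinct}}\widehat p(\{a_1,\dots,a_q\})\,x^1_{a_1}\cdots x^q_{a_q}.$$
This correspondence is a linear isometry in $L^2$. Its image $\mathcal Q$ is convex, symmetric, and contained in the unit ball.

A *grid* of shape $\mathbf n=(n_1,\dots,n_q)$ is specified by points $x^j_i$, for $j\le q$ and $i\le n_j$, with repetitions allowed. Its elements are $x_{\mathbf i}=(x^1_{i_1},\dots,x^q_{i_q})$, and its *volume* is $\prod_jn_j$.

**Lemma 13.** *On every grid in $(\{\pm1\}^m)^q$ of volume $\beta$,*
$$\mathbb E_\chi\sup_{P\in\mathcal Q}\sum_{\mathbf i}\chi_{\mathbf i}P(x_{\mathbf i})\le L^{O(k)}\beta^{3/4}\sqrt{\log(8\beta)} .$$

*Proof.* Draw independent uniform $y^j\in\{\pm1\}^{n_j}$. Let $\zeta^j=\operatorname{sgn}(\sum_iy^j_ix^j_i)$ coordinatewise, with $\operatorname{sgn}0=0$. By symmetry, $\mathbb E[y^j_i\zeta^j]=c_jx^j_i$, where
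$$c_j=\frac1{n_j}\,\mathbb E\Big|\sum_iy^j_i\Big|\ge\frac1{3\sqrt{n_j}}.$$

Given $y$, draw $\xi\in\{\pm1\}^m$ with independent coordinates and mean $q^{-1}\sum_j\zeta^j$. Expand $\mathbb E[p(\xi)\mid y]$ in the $\zeta^j$. Terms that omit some $\zeta^j$ vanish when averaged against $y^j_{i_j}$. Hence
$$\mathbb E\big[p(\xi)\,y^1_{i_1}\cdots y^q_{i_q}\big]=\gamma P(x_{\mathbf i}),\qquad\gamma=q^{-q}\sqrt{q!}\,\prod_jc_j\ge(3q)^{-q}\beta^{-1/2}.\tag{8}$$

Let $N\le(m+1)^k$ be the number of monomials of degree at most $k$. Set
$$v=N^{-1/2}(\xi^A)_{|A|\le k},\qquad T=\lceil\log N\rceil+2,\qquad\phi=\lambda\,y^1\otimes\cdots\otimes y^q.$$
Khintchine's inequality gives $\|\kappa\|_{4T}\le\lambda^2(4T)^{q/2}\sqrt\beta$. So Lemma 12 applies with
$$\lambda^{-2}=C(4T)^{q/2}T^2\sqrt\beta\,\log(8\beta).$$

We also have $\mathbb E_Y(\mathbb E_\phi h_t)^2=\mathbb E\kappa^t/t!$. For large $C$, it follows that $\sum_{t=1}^T|\mathbb E_\phi h_t|\le1$ with probability at least $0.9$. This event and the conclusion of Lemma 12 hold together with probability above $1/2$. Fix such a $Y$, and write $g_z=\sum_{t\le T}z^th_t(\phi,Y)$.

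Every $p\in\mathcal P$ has representations $1\pm p=v^\top Q_\pm v$ with $Q_\pm\succeq0$. Averaging over the uniform cube shows that $\operatorname{Tr}Q_\pm\le2N$. For $|z|\le1$, we get
$$\mathbb E[(1\pm p(\xi))g_z]=\operatorname{Tr}(Q_\pm M_z)\ge-1,\qquad\mathbb Eg_z\le2.$$
Thus $|\mathbb E[p(\xi)g_z]|\le3$. Bernstein's inequality gives $|\mathbb E[p(\xi)\langle\phi,Y\rangle]|\le3T$, simultaneously for all $p\in\mathcal P$.

By (8), the seminorm $\sup_P|\sum_{\mathbf i}Y_{\mathbf i}P(x_{\mathbf i})|$ has median at most $3T/(\lambda\gamma)$. Since $T\le L^{O(1)}$, Fact 4(3) completes the proof. ∎

### D.3 From Grids to Short Descriptions

Let $\Omega_1\times\dots\times\Omega_q$ be a product of finite probability spaces. Let $f$ be a random function from this space to $[-1,1]$, with finitely many possible values. For a finite random variable $W$, put $e(f\mid W)=\mathbb E\|f-\mathbb E[f\mid W]\|_2^2$, and define
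$$F_\beta(f)=\min_W\{\beta\,e(f\mid W)+I(f;W)\}.$$
The minimum is over all joint laws. It is attained because it is the convex envelope of a continuous function of the posterior law.

Given a grid, maximize $\mathbb E\sum_{\mathbf i}\chi_{\mathbf i}f(x_{\mathbf i})$ over all couplings of $f$ with a uniform sign array $\chi$. Let $\Gamma_{\mathbf n}(f)$ be the mean of this maximum over grids of shape $\mathbf n$ with independent random points $x^j_i\in\Omega_j$. It is at most the largest Rademacher average of the support of $f$ on such a grid.

**Lemma 14.** *If $\beta$ is a power of two, then*
$$F_\beta(f)\le11^q\sum_{\mathbf n}\Gamma_{\mathbf n}(f),$$
*where the sum is over all shapes of volume $\beta$.*

*Proof.* We first record four properties. In each, $W$ attains $F_\beta(f)$.

(a) Conditioning on a variable $U$ does not increase $F_\beta$ on average. Indeed, generate $W$ from $f$ independently of $U$. Then $e(f\mid W,U)\le e(f\mid W)$ and $I(f;W\mid U)\le I(f;W)$.

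(b) If $g=\mathbb E[f\mid W]$, then $I(f;W)\le F_\beta(g)$. To see this, generate from $g$ a variable $W'$ attaining $F_\beta(g)$. Then $e(f\mid W')=e(f\mid W)+e(g\mid W')$ and $I(f;W')\le I(g;W')$. Now use the optimality of $W$.

(c) Using the same $W$ at $\beta/2$ gives $\frac2\beta F_{\beta/2}(f)\le\frac1\beta\big(F_\beta(f)+I(f;W)\big)$.

(d) We have $\mathbb E\|f-\mathbb Ef\|_2^2\le5F_1(f)$. Take $\beta=1$ and $\psi=\|f-\mathbb E[f\mid W]\|_2^2\in[0,4]$. Let $\mathbb E'$ denote expectation under the product of the laws of $f$ and $W$. The Donsker–Varadhan inequality gives
$$F_1(f)\ge-\ln\mathbb E'e^{-\psi}\ge\mathbb E'(1-e^{-\psi})\ge\mathbb E'\psi/5,$$
and $\mathbb E'\psi$ is at least the variance.

**The case $q=1$.** Draw points $x_1,\dots,x_\beta$ in turn, and let $W_i=(x_j,\chi_j)_{j\le i}$. Given $f$, $x_i$ and the past, draw a sign $\chi_i$ with mean
$$\tfrac12\big(f(x_i)-\mathbb E[f(x_i)\mid W_{i-1},x_i]\big).$$
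Given the points, these signs are independent and uniform.

Put $v_i=e(f\mid W_{i-1})$, which is nonincreasing in $i$. Then $\mathbb E\chi_if(x_i)=v_i/2$ and $I(f;W_i\mid W_{i-1})\le v_i/4$. Taking $W=W_\beta$ gives $F_\beta(f)\le\frac54\sum_iv_i\le\frac52\Gamma_{(\beta)}(f)$.

**The induction step.** Write $f_x=f(x,\cdot)$ for $x\in\Omega_1$. For each divisor $r$ of $\beta$ and each finite side information $U$, define
$$\Delta_r(U)=\frac1r\,\mathbb E_{x,u}F_r(f_x\mid U=u),\qquad\gamma_r=11^{q-1}\sum_{\mathbf r}\Gamma_{(\beta/r,\mathbf r)}(f).$$
Here $x$ is a fresh point, and $\mathbf r$ ranges over the $(q-1)$-dimensional shapes of volume $r$.

We claim that, for $r\ge2$, every $U$ has a refinement $U'$ with
$$I(f;U'\mid U)\le\gamma_r,\qquad\Delta_{r/2}(U')\le\Delta_r(U)+\gamma_r/\beta.\tag{9}$$

Put $h=\beta/r$ and $U_0=U$. For $i=1,\dots,h$, draw a fresh point $x_i$. Under the conditional law given $(U_{i-1},x_i)$, generate from $f_{x_i}$ a variable $W_i$ attaining $F_r(f_{x_i})$. Set
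$$U_i=(U_{i-1},x_i,W_i),\qquad g_i=\mathbb E[f_{x_i}\mid U_i],\qquad J_i=I(f;U_i\mid U_{i-1}).$$
By (b) and the induction hypothesis,
$$J_i\le11^{q-1}\sum_{\mathbf r}\mathbb E\,\Gamma_{\mathbf r}(g_i\mid U_{i-1},x_i).$$

Fix $\mathbf r$, and draw an independent grid $\mathcal G$ of that shape. For each $i$, take an optimal coupling for the conditional law of $g_i$ on $\mathcal G$. Use it to generate a sign array $\chi_i$ from $g_i$ with fresh randomness.

The array $\chi_i$ is uniform given $\mathcal G$, $x_1,\dots,x_h$, $U_{i-1}$ and the earlier arrays. So the combined array is uniform given the full grid, and $f$ is independent of that grid. Moreover, $\chi_i$ depends on $f$ only through $U_i$. Its expected correlation with $f_{x_i}$ therefore equals its expected correlation with $g_i$. This coupling proves
$$\sum_i\mathbb E\,\Gamma_{\mathbf r}(g_i\mid U_{i-1},x_i)\le\Gamma_{(h,\mathbf r)}(f).$$

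Hence $\sum_iJ_i\le\gamma_r$. Choose $i$ with $J_i\le\gamma_r/h$, and let $U'=U_{i-1}$. By (c) and (a),
$$\Delta_{r/2}(U')\le\Delta_r(U')+J_i/r\le\Delta_r(U)+\gamma_r/\beta.$$
This proves (9).

For trivial $U$, the induction hypothesis gives $\Delta_\beta\le\gamma_\beta/\beta$. Apply (9) for $r=\beta,\beta/2,\dots,2$, and let $\gamma=\sum_r\gamma_r$. We obtain $U$ with $I(f;U)\le\gamma$ and $\Delta_1(U)\le2\gamma/\beta$. By (d), $e(f\mid U)\le10\gamma/\beta$. Thus $F_\beta(f)\le11\gamma$. ∎

### D.4 Proof of Theorem 11

**Local packings.** Let $\varepsilon/2\le r\le1$. Suppose $P_1,\dots,P_M\in\mathcal Q$ have norms at most $r$ and pairwise distances at least $r/2$.

Clip their values to $[-\tau,\tau]$, where $\tau=8\cdot3^qr$. By Fact 4(1), this moves each $P_j$ by at most $\|P_j\|_4^2/\tau\le r/8$ in $L^2$. After division by $\tau$, the functions take values in $[-1,1]$ and are $\eta$-separated, with $\eta=3^{-q}/32$. Let $f$ be uniform among them.

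There are at most $(1+\log\beta)^q$ shapes of volume $\beta$. Lemmas 13 and 14 and Fact 4(3) give
$$F_\beta(f)\le L^{O(k)}(\log8\beta)^{q+1}\beta^{3/4}/r.$$
For a suitable power of two $\beta=L^{O(k)}r^{-4}$, this is at most $\beta\eta^2/8$. So there is $W$ with $I(f;W)\le\beta$ and $e(f\mid W)\le\eta^2/8$.

By Markov's inequality, the candidate nearest to $\mathbb E[f\mid W]$ equals $f$ with probability at least $1/2$. Fano's inequality then gives $\ln M\le2\beta+2$.

**Covering $\mathcal Q$.** Let $P_0\in\mathcal Q$. The map $P\mapsto(P-P_0)/2$ sends an $r$-separated subset of $\mathcal Q$ within distance $2r$ of $P_0$ to a packing as above. Thus a net of radius $2r$ can be refined to radius $r$, while adding $L^{O(k)}r^{-4}$ to the logarithm of its size. Summing over dyadic $r$ gives an $\varepsilon$-net of $\mathcal Q$ of size $\exp(L^{O(k)}\varepsilon^{-4})$.

**Covering $\mathcal P$.** For $|\rho|\le1$, the function $x\mapsto p(\rho x)$ is an average of sign changes of $p$, and so belongs to $\mathcal P$. Interpolate in $\rho$ at the points $j/k$, $|j|\le k$. This writes each homogeneous part of $p$ as a linear combination of these functions, with absolute coefficients summing to at most $(2k+1)(2k)^{2k}$.

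Each homogeneous part therefore lies in $L^{O(k)}\mathcal P$. Cover the $2k+1$ parts separately, applying the bound for $\mathcal Q$ at accuracy $\varepsilon/L^{O(k)}$. The constant part needs only a net of $[-1,1]$. The change in accuracy replaces $L$ by $L^{O(1)}$, and the theorem follows. ∎

### D.5 Deduction of Theorem 8

Let $\Phi\in\mathcal C_d$, and use the notation of Section A.1. For $s\in\{\pm1\}^{3n}$, the state $\omega_s$ is pure. Prepare it from $|0^n\rangle$ by a product unitary $U_s$ whose $i$-th factor depends only on $s_i$.

The vector $(U_s^*\otimes I)VU_s|0^n\rangle$ has norm $1$. Each of its coordinates is a sum of functions of at most $d$ triples $s_i$, and so has degree at most $3d$. Its component along $|0^n\rangle$ is $v(s)$. Hence $1-\|v(s)\|^2$ is a sum of squares of real polynomials of degree at most $3d$.

For any complex $\lambda$ with $|\lambda|=1$,
$$2-2\operatorname{Re}\big(\lambda\,p_{\widehat\Phi}(s,t)\big)=\|v(t)-\lambda v(s)\|^2+(1-\|v(s)\|^2)+(1-\|v(t)\|^2).$$
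So the real and imaginary parts of $p_{\widehat\Phi}$ belong to $\mathcal P$ with $k=3d$.

Averaging over the variables outside $S$ preserves this property and yields $p_{\widehat\Phi_S}$, which has at most $6m$ variables. Apply Theorem 11 to both parts at accuracy $3^{-d}\varepsilon/4$. Choose one matrix $\widehat\Phi_S$ for each pair of balls that contains one. By (1), these matrices form the required net. ∎

## Appendix E. The Lower Bound in Theorem 3

**The channels.** We use four blocks of $m$ qubits and one flag qubit. Label the basis states of the blocks by $x^1,\dots,x^4\in\{\pm1\}^m$. Define unit vectors $\xi=(x^1\otimes x^2)/m$ and $\zeta=(x^3\otimes x^4)/m$.

For $A\in\{\pm1\}^{m^2\times m^2}$, put $B=A/(C_0m)$ and $p_A(x)=\xi^\top B\zeta$. Call $A$ *good* if
$$\|B\|\le\tfrac12\qquad\text{and}\qquad\max_x|p_A(x)|\le m^{-1/2}.$$
For a large absolute constant $C_0$, a uniform $A$ is good with probability at least $0.99$. The first condition follows from the standard bound $\mathbb E\|A\|=O(m)$. The second follows from Hoeffding's inequality and a union bound over the $2^{4m}$ inputs.

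The polynomial $1-\frac1{16}(1+t)^2-t^8(1-t^2)$ is nonnegative on $\mathbb R$. For $|t|\le1$, both subtracted terms are at most $1/4$. For $|t|\ge1$, we have $1+t^8(t^2-1)\ge t^2$. It therefore equals $a(t)^2+b(t)^2$ for real polynomials $a,b$ of degree at most $5$.

For good $A$, define
$$G_A=\begin{pmatrix}I&-B\otimes B\\-B^\top\otimes B^\top&I\end{pmatrix}\succeq\tfrac34I,\qquad w_A=\frac1{\sqrt2}\,G_A^{1/2}\begin{pmatrix}\xi\otimes\xi\\\zeta\otimes\zeta\end{pmatrix}.$$
Then $\|w_A\|^2=1-p_A^2$. Consequently,
$$\psi_A(x)=\Big(\tfrac14(1+p_A),\ a(p_A),\ b(p_A),\ p_A^4w_A\Big)$$
is a real unit vector for every $x$, with coordinates of degree at most $20$.

Regard each coordinate as a diagonal operator. Tensor the first with $\sigma_1$ on the flag, and the others with the identity. These are the Kraus operators of a channel $\Phi_A\in\mathcal C_{20}$. Let $V_A$ be the corresponding isometry.

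**Neighbors are hard to distinguish.** Suppose good matrices $A$ and $A'$ differ in one entry. Uniformly in $x$, we have $|p_A-p_{A'}|=O(m^{-3})$. We also have $\|w_A-w_{A'}\|=O(m^{-1})$, because the matrix square root is Lipschitz on matrices bounded below by $\frac34I$. Since $p_A^4\le m^{-2}$,
$$\max_x\|\psi_A(x)-\psi_{A'}(x)\|=O(m^{-3}).$$

The operator $V_A^*V_{A'}$ is diagonal, with entries $1-\frac12\|\psi_A(x)-\psi_{A'}(x)\|^2$. Hence $\|I-V_A^*V_{A'}\|=O(m^{-6})$.

Purify the learner, giving each query a fresh environment that is never touched again. Each query changes the inner product of the two runs by $O(m^{-6})$, and all other operations preserve it. Distinguishing $\Phi_A$ from $\Phi_{A'}$ with constant advantage therefore needs $\Omega(m^6)$ queries.

**A learner distinguishes some neighbors.** Consider the entry of $\widehat\Phi_A$ indexed by $Z_iZ_jZ_kZ_l\otimes\sigma_1$ and $I\otimes\sigma_1$, with one $Z$ in each block. It equals $A_{ij,kl}/(16C_0m^3)$.

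We may assume $\varepsilon$ is small, and take $m=\lfloor1/(160C_0\varepsilon)\rfloor\ge1$. Then $4m+1\le n$, and we let the channel act trivially on the remaining qubits. Given an estimate within distance $\varepsilon$, guess $A$ from the signs of the real parts of these entries. The number of wrong guesses is at most
$$2\varepsilon^2(16C_0m^3)^2\le m^4/50.$$

Choose $A$ and one entry uniformly, and let $A'$ be obtained by flipping that entry. With probability at least $0.99\cdot0.9\cdot0.98-0.01>0.86$, both matrices are good and the learner run on $\Phi_A$ guesses that entry correctly. The pairs $(A,A')$ and $(A',A)$ have the same law. So some pair of good neighbors is distinguished with average success probability above $0.86$. This requires $\Omega(m^6)=\Omega(\varepsilon^{-6})$ queries. ∎
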